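\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath}

\def\N{\mathbb{N}}
\def\E{\mathrm{E}}
\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}
\def\al{\alpha}
\def\de{\delta}
\def\la{\lambda}
\def\om{\omega}
\def\ep{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{Exact exponents in proofreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two proofreaders with efficiencies $p$ and $q$ find $A$ and $B$ of the $m$ errors in a~text, $C$ of them in common. M.~Klazar proved an exponential bound on the deviation of P\'olya's estimate $R=AB/C$ from $m$. We prove bounds that hold for every $m$ and have the best possible exponent. For example, $\Pr(R\ge xm)\le e^{-mI(x)}$ for $x\ge1$, and no consistent estimator has a~larger exponent than $I(x)$. The bound extends to any number of proofreaders at the cost of a~factor $3$. We also show that
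$\Pr(|R-m|\ge a)\le2\exp\big(-\frac{pqa^2}{2(1-p)(1-q)m+8a}\big)$ for $0<a\le m$, where the coefficient of $m$ is optimal.
\end{abstract}

\section{Introduction. The exponent $I(x)$}

G.~P\'olya \cite{poly} proposed to estimate the number $m$ of errors in a~text by $R=AB/C$. Here $A$ and $B$ count the errors reported by two independent proofreaders, $C$ counts those reported twice, and $R=+\infty$ if $C=0$. M.~Klazar \cite[Theorem~1.5]{klaz} showed that for efficiencies (probabilities of detection) $p$ and $q$ and for $0\le a\le m$,
\begin{equation}\label{eq_klaz}
\Pr(|R-m|>a)\le6\exp\Big(-\frac{p^2q^2}{2(p+q+2)^2}\cdot\frac{a^2}{m}\Big)\,.
\end{equation}
Our Theorem~\ref{thm_main} replaces this exponent with the optimal one, for any number of proofreaders. Theorem~\ref{thm_expl} strengthens (\ref{eq_klaz}) in closed form. They are proved in Sections~\ref{sec_main} and~\ref{sec_expl}, and Section~\ref{sec_concl} says what is left open.

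In statistics $R$ is called the Lincoln--Petersen estimator (see the survey \cite{chen}). Its asymptotic variance $\frac{(1-p)(1-q)}{pq}m$ is classical \cite{darr}, and finite-sample normal approximations for related estimators are in \cite{das}. We know of no exponential bound devoted to $R$ other than (\ref{eq_klaz}). The bounds that follow from general results on empirical distributions are compared with ours after Theorem~\ref{thm_main}.

We write $\bar u=1-u$ and $0\log0=0$. For distributions on a~finite set let $D(\nu\|\mu)=\sum_\om\nu(\om)\log\frac{\nu(\om)}{\mu(\om)}$, and for numbers let $D(u\|q)=u\log\frac uq+\bar u\log\frac{\bar u}{\bar q}$. Let $r\ge2$ and $\Omega=\{0,1\}^r$. For $y\in[0,1]^r$ let $\mu_y$ be the product distribution on $\Omega$ under which $\om_i=1$ with probability $y_i$. The unit mass at the zero tuple is $\de_0$.

Consider $r$ proofreaders with efficiencies $(p_1,\dots,p_r)$ and put $\mu=\mu_{(p_1,\dots,p_r)}$. Every error has a~{\em pattern} $\om\in\Omega$, where $\om_i=1$ if the $i$-th proofreader finds it. The $m$ patterns are independent with distribution $\mu$. Let $N_\om$ be the number of errors with pattern $\om$ and let $\hat\nu=(N_\om/m)_{\om\in\Omega}$. The $i$-th proofreader finds $A_i$ errors, $Z=N_0$ errors are missed by all, and $U=m-Z$ are found. For $r=2$ we write $p,q,A,B$ for $p_1,p_2,A_1,A_2$, so that $C=A+B-U$. A~uniformly chosen run of Klazar's two $(p,q,n)$-proofreaders produces exactly these independent patterns. So for $r=2$ and rational $p,q$ our probabilities are the fractions of runs counted in \cite{klaz}.

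For a~distribution $\nu$ on $\Omega$ let $\al_i=\nu(\om_i=1)$, $z=\nu(0)$ and, for positive $x\ge\max_i\al_i$,
$$
g_\nu(x)=x\Big(1-\prod_{i}\Big(1-\frac{\al_i}{x}\Big)\Big)=\sum_i\al_i\prod_{j<i}\Big(1-\frac{\al_j}{x}\Big)\,.
$$
Always $\max_i\al_i\le1-z\le\sum_i\al_i$. We say that $\nu$ has {\em overlap} if the second inequality is strict. Then at least two $\al_i$ are positive, and $g_\nu$ increases strictly from $\max_i\al_i$ to the limit $\sum_i\al_i$.

\begin{defi}[the estimate $R$]
If $\nu$ has overlap, $\rho(\nu)$ is the unique solution $x$ of $g_\nu(x)=1-z$. Otherwise $\rho(\nu)=+\infty$. We set $R=m\rho(\hat\nu)$.
\end{defi}
Thus $R$ solves Darroch's equation $1-U/R=\prod_i(1-A_i/R)$ from \cite{darr}, in which $m$ does not appear. For $r=2$ it is $AB/C$.

\begin{defi}[the exponent $I(x)$]
For $x>0$ and $y\in[0,1]^r$ let
$$
\nu_{x,y}=x\mu_y-(x-1)\de_0\,.
$$
We call $y$ admissible (for $x$) if $\nu_{x,y}\ge0$, so that $\nu_{x,y}$ is a~distribution, and inner if all values of $\nu_{x,y}$ are positive. We set
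$$
I(x)=\min\{D(\nu_{x,y}\|\mu)\colon\;\text{$y$ is admissible}\}\,.
$$
\end{defi}
If $\hat\nu=\nu_{x,y}$, the reports are those expected from proofreaders with efficiencies $y$ on a~text with $xm$ errors. Since $\nu_{x,y}=\mu$ forces $x=\rho(\mu)=1$, we have $I(x)>0$ for $x\ne1$.

An {\em estimator} is any function $T$, with values in $[0,+\infty]$, of the observed counts $(N_\om)_{\om\ne0}$. It is {\em consistent} if $T/m\to1$ in probability as $m\to\infty$, for every choice of efficiencies in $(0,1)^r$.

\begin{thm}\label{thm_main}
Let $r\ge2$, $p_1,\dots,p_r\in(0,1)$, $m\in\N$, $x>0$ and $L=mI(x)$.
\begin{enumerate}
\item If $x\ge1$ then
$$
\Pr(R\ge xm)\le\begin{cases}e^{-L}&\text{for $r=2$,}\\ 3e^{-L}&\text{for every $r$.}\end{cases}
$$
\item If $x\le1$ then
$$
\Pr(R\le xm)\le\begin{cases}(1+L)e^{-L}&\text{for $r=2$,}\\ 3(2+2L)^{2r-1}e^{-L}&\text{for every $r$.}\end{cases}
$$
\item Let $T$ be any consistent estimator. If $x>1$ then
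$$
\liminf_{m\to\infty}\frac1m\log\Pr(T>xm)\ge-I(x)\,,
$$
and if $x<1$ then the same holds for $\Pr(T<xm)$.
\end{enumerate}
\end{thm}
By items 1 and 2, $R$ is consistent. So the exponent $I(x)$ cannot be increased for any efficiencies and any $x\ne1$, even if P\'olya's formula is replaced by another one.

That the tails of $R$ decay with a~relative entropy exponent is an instance of Sanov's theorem, whose usual bound has a~factor polynomial in $m$ \cite[Chapter~11]{cove}. Csisz\'ar \cite{csis} removed this factor for convex sets of distributions. Our sets are not convex: for $r=2$ their boundary is the saddle $\al_1\al_2=x\nu(1,1)$. Without convexity one can use the tail bounds on $D(\hat\nu\|\mu)$ in \cite{mard,agra,guo}. For example, \cite{agra} gives a~factor of degree $2^r-1$ in $L$. Item~1 replaces it by an absolute constant, and item~2 lowers the degree to $1$ for $r=2$ and to $2r-1$ in general. Item~3 adapts Bahadur's argument for consistent estimators \cite{baha} (see also \cite{kest}) to a~problem in which the unknown is the sample size.

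\begin{thm}\label{thm_expl}
Let $r=2$, $p,q\in(0,1]$, $m\in\N$ and $0<a\le m$. Then
$$
\Pr(|R-m|\ge a)\le2\exp\Big(-\frac{pq\,a^2}{2(1-p)(1-q)m+8a}\Big)\,.
$$
\end{thm}
The ratio of this exponent to the one in (\ref{eq_klaz}) is $\frac{(p+q+2)^2}{pq(\bar p\bar q+4a/m)}$. Since $(p+q+2)^2\ge4(1+p)(1+q)$, the ratio is always at least $4$, and its limit for $a/m\to0$ is at least $4(3+2\sqrt2)^2>135$. For $p=q=\frac12$, $m=10^4$ and $a=500$, the bound (\ref{eq_klaz}) exceeds $5$ and ours is below $0.002$.

In the two ranges of $a$ treated in \cite[Corollaries 1.6 and 1.7]{klaz} we obtain matching upper and lower bounds.

\begin{cor}\label{cor_mod}
Let $r=2$ and $p,q\in(0,1)$. If $h=h(m)\to\infty$ and $h=o(\sqrt m)$, then
$$
\Pr\big(|R-m|>h\sqrt m\,\big)=\exp\Big(-(1+o(1))\frac{pq\,h^2}{2(1-p)(1-q)}\Big)\ \ (m\to\infty)\,.
$$
In particular, the coefficient of $m$ in Theorem~\ref{thm_expl} cannot be decreased, whatever constants replace the factor $2$ in front and the number $8$.
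\end{cor}

\begin{cor}\label{cor_large}
For all $r\ge2$, $p_1,\dots,p_r\in(0,1)$ and $\ep\in(0,1)$,
$$
\Pr(|R-m|>\ep m)=\exp\big(-(1+o(1))\,m\min\{I(1-\ep),\,I(1+\ep)\}\big)\ \ (m\to\infty)\,.
$$
For any consistent estimator in place of $R$ this holds with $\ge$.
\end{cor}
Corollary~\ref{cor_large} combines the three items of Theorem~\ref{thm_main}. Corollary~\ref{cor_mod} is proved in Section~\ref{sec_expl}.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_main}

The case $x=1$ is trivial, so let $x\ne1$. By $\mathcal E$ we denote the event $R\ge xm$ if $x>1$, and the event $R\le xm$ if $x<1$.

We use Chernoff's bounds (see \cite[Chapter~2]{bouc}) in the following form. Let $X$ have mean $\xi>0$. Then $\Pr(X\ge t)\le e^{-\Gamma(t)}$ for $t\ge\xi$ and $\Pr(X\le t)\le e^{-\Gamma(t)}$ for $t\le\xi$ in each of these cases:
\begin{enumerate}
\item[(a)] $X$ is binomial with $n$ trials and $\Gamma(t)=nD(\frac tn\|\frac\xi n)$;
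\item[(b)] $X$ is binomial and $\Gamma(t)=t\log\frac t\xi-t+\xi$;
\item[(c)] $X$ has the gamma distribution with rate $W$ and shape $\xi W$, and $\Gamma(t)=W(t-\xi-\xi\log\frac t\xi)$.
\end{enumerate}
Each $\Gamma$ is continuous, vanishes at $\xi$ and is monotone on either side of $\xi$. Hence both events $\{X\le\xi,\ \Gamma(X)\ge s\}$ and $\{X\ge\xi,\ \Gamma(X)\ge s\}$ have probability at most $e^{-s}$. For $0\le\tau<1$ this gives
\begin{equation}\label{eq_mgf}
\E\,e^{\tau\Gamma(X)}\le1+\int_0^\infty\tau e^{\tau s}\cdot2e^{-s}\,ds=\frac{1+\tau}{1-\tau}\,.
\end{equation}

The theorem rests on four propositions. The first concerns two proofreaders, and its item~3 makes up for the missing convexity of $\mathcal E$. For $\al,u,v\in[0,1]$ put
$$
\Phi_\al(u,v)=\al D(u\|q)+\bar\al D(v\|q),\qquad \ell_\al(u,v)=\bar\al v-(x-\al)u
$$
and
$$
J(\al)=\min\{\Phi_\al(u,v)\colon\;u,v\in[0,1],\ \ell_\al(u,v)=0\}\,.
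$$
This is finite because $u=v=0$ is allowed.

\begin{prop}\label{prop_J}
Let $r=2$.
\begin{enumerate}
\item $\Pr(\mathcal E\mid A)\le e^{-mJ(A/m)}$.
\item $J(\al)+D(\al\|p)\ge I(x)$ for $0\le\al\le\min\{1,x\}$.
\item If $x>1$ then $J$ is convex on $[0,1]$.
\item If $x<1$ then $J$ is nondecreasing on $[0,x]$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop_min}
The inner $y$ are dense among the admissible ones. If $x>1$, the minimum defining $I(x)$ is attained at an inner $y$. For this $y$, with $w=x\prod_i\bar y_i$, $z=w-(x-1)$ and $\la=\log\frac wz>0$, we have
$$
\theta_i:=\log\frac{y_i\bar p_i}{\bar y_ip_i}=-\frac{\la w}{x\bar y_i}\qquad(i=1,\dots,r)\,.
$$
\end{prop}

\begin{prop}\label{prop_three}
Let $X$ be binomial with mean $\zeta>0$. Let $\la>0$, $W=\zeta e^\la$, $d=W-\zeta$ and
$$
H(t)=\la(t-\zeta)-\la W\log\frac{t+d}{W}\qquad(t\ge0)\,.
$$
Then $\E\,e^{H(X)}\le3$.
\end{prop}

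\begin{prop}\label{prop_rho}
If $\nu$ is a~distribution on $\Omega$ and $\rho(\nu)\le x<1$, then $D(\nu\|\mu)\ge I(x)$.
\end{prop}

\noindent
Their proofs follow the deduction of the theorem.

\medskip\noindent
{\bf Deduction of Theorem~\ref{thm_main} from Propositions~\ref{prop_J}--\ref{prop_rho}.}

\smallskip
{\em Item 1 for $r=2$.} The derivative of $D(\cdot\|p)$ increases continuously from $-\infty$ to $+\infty$ on $(0,1)$, and $J$ is convex. So there is an $\al_*\in(0,1)$ such that, if $\theta$ is this derivative at $\al_*$, then $-\theta$ is a~subgradient of $J$ at $\al_*$. That is, $J(\al)\ge J(\al_*)-\theta(\al-\al_*)$ on $[0,1]$. As $e^\theta=\al_*\bar p/(\bar\al_*p)$, we have $\E\,e^{\theta(A-m\al_*)}=e^{-mD(\al_*\|p)}$. By items 1 and 2 of Proposition~\ref{prop_J},
$$
\Pr(\mathcal E)\le\E\,e^{-mJ(A/m)}\le e^{-mJ(\al_*)-mD(\al_*\|p)}\le e^{-L}\,.
$$

{\em Item 2 for $r=2$.} Let $\al'=\min\{A/m,p\}$ and $Y=mD(\al'\|p)$. By case (a), $\Pr(Y\ge s)\le e^{-s}$. The event $\mathcal E$ requires $A\le R\le xm$. For such $A$, items 4 and 2 of Proposition~\ref{prop_J} give $mJ(A/m)\ge mJ(\al')\ge L-Y$. Hence
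$$
\Pr(\mathcal E)\le\E\min\{1,e^{Y-L}\}=e^{-L}+\int_0^Le^{s-L}\Pr(Y>s)\,ds\le(1+L)e^{-L}\,.
$$

{\em Item 1 for every $r$.} Take $y,w,z,\la,\theta_i$ from Proposition~\ref{prop_min}. Set $\nu=\nu_{x,y}$, $M=xm$, $W=mw$, $\zeta=mz$ and $d=W-\zeta=M-m$. Let $\E_\nu$ be the expectation when the patterns are independent with distribution $\nu$, and let $\Lambda=\sum_\om N_\om\log\frac{\nu(\om)}{\mu(\om)}$. Then $\Pr(\mathcal E)=\E_\nu(e^{-\Lambda}1_{\mathcal E})$.

We have $\nu(\om)=x\mu_y(\om)$ for $\om\ne0$ and $\nu(0)=e^{-\la}x\mu_y(0)$. So $\log\frac{\nu(\om)}{\mu(\om)}$ differs from $\sum_i\theta_i\om_i-\la1_{\om=0}$ by a~constant. Since $\E_\nu\Lambda=L$, $\E_\nu A_i=My_i$ and $\E_\nu Z=\zeta$,
$$
\Lambda=L+\sum_i\theta_i(A_i-My_i)-\la(Z-\zeta)=L+\la W\sum_i(\xi_i-1)-\la(Z-\zeta)\,,
$$
where $\xi_i=(1-A_i/M)/\bar y_i>0$. On $\mathcal E$ we have $g_{\hat\nu}(x)\le U/m$, also when $R=+\infty$. This rearranges to $W\prod_i\xi_i\ge Z+d$. Therefore on $\mathcal E$,
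$$
\sum_i(\xi_i-1)\ge\sum_i\log\xi_i\ge\log\frac{Z+d}{W}\quad\text{and}\quad\Lambda\ge L-H(Z)\,.
$$
Under $\nu$ the variable $Z$ is binomial with mean $\zeta$, and $W=\zeta e^\la$. Proposition~\ref{prop_three} gives $\Pr(\mathcal E)\le e^{-L}\,\E_\nu e^{H(Z)}\le3e^{-L}$.

\smallskip
{\em Item 2 for every $r$.} As in \cite{mard,agra}, we reduce to binomials by the chain rule, but we need only $2r-1$ of them. Before the $i$-th proofreader starts, split the errors into the class of $n_{i,0}$ errors not yet found and the class of $n_{i,1}$ errors already found. Let $f_{i,k}$ be the fraction of class $k$ that this proofreader finds, with $f_{i,k}=p_i$ for an empty class. Put
$$
S=\sum_{i,k}n_{i,k}D(f_{i,k}\|p_i)\,.
$$
Given the work of the earlier proofreaders, the two counts $n_{i,k}f_{i,k}$ are independent binomials. Since $n_{1,1}=0$, repeated use of (\ref{eq_mgf}) in case (a) yields $\E\,e^{\tau S}\le(\frac{2}{1-\tau})^{2r-1}$.

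Define a~distribution $\nu$ by drawing $\om_1,\dots,\om_r$ in turn: $\om_i=1$ with probability $f_{i,0}$ if all earlier coordinates are $0$, and with probability $f_{i,1}$ otherwise. By induction, $\nu(\om_1=\dots=\om_{i-1}=0)=n_{i,0}/m$. Thus $\nu(\om_i=1)=A_i/m$, $\nu(0)=Z/m$ and $\rho(\nu)=R/m$. The chain rule gives $S=mD(\nu\|\mu)$. By Proposition~\ref{prop_rho}, $S\ge L$ on $\mathcal E$. Markov's inequality with $\tau=L/(1+L)$ gives
$$
\Pr(\mathcal E)\le(2+2L)^{2r-1}e^{-\tau L}\le e\,(2+2L)^{2r-1}e^{-L}\,.
$$

{\em Item 3.} Let $x>1$ and $\eta>0$. By Proposition~\ref{prop_min} and continuity, there are $x'>x$ and $y\in(0,1)^r$ such that $\nu=\nu_{x',y}$ is positive and $D(\nu\|\mu)<I(x)+\eta$. Let proofreaders with efficiencies $y$ read a~text with $\lfloor x'm\rfloor$ errors. By Chebyshev's inequality and consistency, with probability tending to $1$ we have both $T>xm$ and $|N_\om-m\nu(\om)|\le m^{2/3}$ for all $\om\ne0$. For each large $m$ fix one vector of counts $(k_\om)_{\om\ne0}$ with these two properties.

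As $\nu(0)>0$, the number $k_0=m-\sum_{\om\ne0}k_\om$ is positive for large $m$, and $k/m\to\nu$. So the same counts can arise from the original text and proofreaders. By the standard lower bound on the probability of a~type \cite[Theorem~11.1.4]{cove},
$$
\Pr(T>xm)\ge\Pr(\hat\nu=k/m)\ge(m+1)^{-2^r}e^{-mD(k/m\|\mu)}\,.
$$
Let $m\to\infty$ and then $\eta\to0$. For $x<1$ the proof is the same, with $x'<x$ and $T<xm$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_J}. }1.~Condition on the set of errors found by the first proofreader and let $\al=A/m$. Suppose that $\al=0$. If $x<1$ then $\mathcal E$ fails, and if $x>1$ then the pair $(q/x,q)$ shows that $J(0)=0$.

Now let $\al>0$ and let $\sigma$ be the sign of $x-1$. The counts $C$ and $B-C$ are independent binomials with $\al m$ and $\bar\al m$ trials and success probability $q$. On $\mathcal E$ we have $\sigma(B-xC/\al)\ge0$. We use Markov's inequality and the identity $\log(\bar q+qe^s)=\max_{u\in[0,1]}(su-D(u\|q))$. For every $\theta\ge0$ they bound the conditional probability of $\mathcal E$ by
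$$
\E\,e^{\sigma\theta(B-xC/\al)}=\exp\Big(-m\min_{u,v\in[0,1]}\big(\Phi_\al(u,v)-\sigma\theta\ell_\al(u,v)\big)\Big)\,.
$$
The minimized function is continuous and convex on the compact square, and affine in $\theta$. By the minimax theorem \cite{sion}, $\sup_{\theta\ge0}$ and $\min_{u,v}$ may be exchanged, which gives the value $\min\{\Phi_\al\colon\sigma\ell_\al\ge0\}$. At $(q,q)$ we have $\Phi_\al=0$ and $\sigma\ell_\al=-q|x-1|<0$. By convexity, moving towards $(q,q)$ does not increase $\Phi_\al$. So the minimum is attained where $\ell_\al=0$, and it equals $J(\al)$.

2.~Let $\ell_\al(u,v)=0$. The distribution with values $\al u$, $\al\bar u$, $\bar\al v$, $\bar\al\bar v$ at $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ equals $\nu_{x,y}$ for $y=(\al/x,u)$. Its relative entropy with respect to $\mu$ is $D(\al\|p)+\Phi_\al(u,v)$.

3.~Let $\de=x-1>0$, $b=x-\al$, $z=\bar\al-bu$ and $\varphi(t)=t\log t$. The constraint $\ell_\al=0$ says that $\bar\al v=bu$. It can be met exactly when $(\al,u)$ lies in
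$$
Q=\{(\al,u)\colon\;0\le\al\le1,\ 0\le u\le1-\de/(x-\al)\}\,.
$$
This set is convex because the upper bound on $u$ is concave in $\al$. Using $\bar\al\bar v=z$ and $\al u+\bar\al v=xu$, we rewrite $\Phi_\al(u,v)$ as
\begin{align*}
K(\al,u)={}&x\varphi(u)+\al\varphi(\bar u)+u\varphi(b)+\varphi(z)-\varphi(\bar\al)\\
&-xu\log q-(1-xu)\log\bar q\,.
\end{align*}
Note that $b\bar u=z+\de$ and $z+bu=\bar\al$. In the interior of $Q$ we compute
\begin{align*}
K_{\al\al}&=\frac ub+\frac{\bar u^2}{z}-\frac1{\bar\al}=\frac{u\,\de^2}{bz\bar\al}\,,\\
K_{uu}&=\frac xu+\frac{\al}{\bar u}+\frac{b^2}{z}\ge\frac bu+\frac{b^2}{z}=\frac{b\bar\al}{uz}\,,\\
K_{\al u}&=\frac{b\bar u}{z}-1-\log\frac{b\bar u}{z}=\frac\de z-\log\Big(1+\frac\de z\Big)\in\Big[0,\,\frac\de z\Big]\,.
\end{align*}
Hence $K_{\al\al}K_{uu}\ge(\de/z)^2\ge K_{\al u}^2$, and the continuous function $K$ is convex on $Q$. So is its partial minimum $J(\al)=\min_uK(\al,u)$.

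4.~Let $0\le\al\le\beta\le x<1$ and let $(u,v)$ attain $J(\beta)$. Put $v'=((\beta-\al)u+\bar\beta v)/\bar\al$, which is a~convex combination of $u$ and $v$. Then $\ell_\al(u,v')=\ell_\beta(u,v)=0$. By convexity of $D(\cdot\|q)$ we get $J(\al)\le\Phi_\al(u,v')\le\Phi_\beta(u,v)=J(\beta)$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_min}. }For $x<1$ every $y\in(0,1)^r$ is inner. Let $x>1$, and regard $w=x\prod_i\bar y_i$ and $z=w-(x-1)$ as functions of $y$. Then $y$ is admissible iff $z\ge0$, and it is inner iff $z$ and all $y_i$ are positive. On the compact admissible set, $w$ and all $\bar y_i$ are bounded away from $0$, and
$$
F(y):=D(\nu_{x,y}\|\mu)=x\log x+x\sum_iD(y_i\|p_i)+z\log\frac{z}{\mu(0)}-w\log\frac{w}{\mu(0)}\,.
$$
Fix an inner $y^\circ$; any point with small positive coordinates will do. Let $y$ be admissible but not inner, and let $y(\tau)=(1-\tau)y+\tau y^\circ$. Each of the quantities $y_1,\dots,y_r,z$ that vanishes at $\tau=0$ lies between two positive multiples of $\tau$. For $z$, the lower bound holds because $w^{1/r}$ is concave in $y$. So $y(\tau)$ is inner for small $\tau>0$, which proves density.

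Each vanishing quantity $t$ enters $F$ through a~positive multiple of $t\log t$, and all other terms of $F$ change by $O(\tau)$. Thus $F(y(\tau))-F(y)\le-c\tau\log\frac1\tau+O(\tau)$ with $c>0$, and $y$ is not a~minimizer. A~minimizer is therefore inner, and there $0=\partial F/\partial y_i=x\theta_i+\la w/\bar y_i$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_three}. }First let $\la\le\frac32$, so that $\la/(1-e^{-\la})<2$. Take $\Gamma$ from case (b) with $\xi=\zeta$. Both $H$ and $\Gamma$ vanish at $\zeta$ together with their first derivatives. For $t>0$,
$$
H''(t)=\frac{\la W}{(t+d)^2}\le\frac{\la W}{4td}=\frac{\la}{4t(1-e^{-\la})}\le\frac1{2t}=\frac{\Gamma''(t)}2\,.
$$
So $H\le\Gamma/2$, and (\ref{eq_mgf}) with $\tau=\frac12$ gives the bound $3$.

Now let $\la>\frac32$. Let $G$ be independent of $X$ and have the gamma distribution with rate $W$ and shape $\la W$. Then $\E\,e^{-sG}=(W/(W+s))^{\la W}$ for $s>-W$. Taking $s=t-\zeta$ we get $e^{H(t)}=\E\,e^{(\la-G)(t-\zeta)}$. The binomial $X$ satisfies $\E\,e^{s(X-\zeta)}\le\exp(\zeta(e^s-1-s))$ for all real $s$. Averaging over $X$ first, we obtain
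$$
\E\,e^{H(X)}\le\E\,e^{\Psi(G)},\quad\text{where }\ \Psi(t)=\zeta\big(e^{\la-t}-1-(\la-t)\big)\,.
$$
Take $\Gamma$ from case (c) with $\xi=\la$. Both $\Psi$ and $\Gamma$ vanish at $\la$ together with their first derivatives. For $t>0$,
$$
\frac{\Psi''(t)}{\Gamma''(t)}=\frac{We^{-t}}{W\la/t^2}=\frac{t^2e^{-t}}{\la}\le\frac{4e^{-2}}{\la}<\frac12\,.
$$
So $\Psi\le\Gamma/2$, and (\ref{eq_mgf}) again gives the bound $3$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_rho}. }The distributions with overlap form a~convex set, and $\rho$ is continuous on it. Indeed, $\rho$ is locally bounded because $g_\nu(t)\ge\sum_i\al_i-(\sum_i\al_i)^2/t$, and any limit of roots is the unique root of the limit equation. As $\rho(\mu)=1$, the segment from $\nu$ to $\mu$ contains a~point where $\rho=x$. By convexity, $D(\cdot\|\mu)$ is no larger there than at $\nu$. So we may assume that $\rho(\nu)=x$.

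Let $y_i=\al_i/x$ and $\nu'=\nu_{x,y}$. Then $\nu'$ has the same $\al_i$ and the same $z$ as $\nu$, and $y$ is admissible. If $y_i=0$ then $\al_i=0$, and if $y_i=1$ then $\al_i=x=g_\nu(x)=1-z$. It follows that $\nu$ vanishes wherever $\nu'$ does. The sum $\sum_\om\nu(\om)\log\frac{\nu'(\om)}{\mu(\om)}$ equals
$$
z\log\frac{z}{\mu(0)}+(1-z)\log x+\sum_i\Big(\al_i\log\frac{y_i}{p_i}+(1-z-\al_i)\log\frac{\bar y_i}{\bar p_i}\Big)\,,
$$
so it does not change when the weights $\nu(\om)$ are replaced by $\nu'(\om)$. Hence $D(\nu\|\mu)=D(\nu\|\nu')+D(\nu'\|\mu)\ge I(x)$.
\eproof

\section{Proofs of Theorem~\ref{thm_expl} and Corollary~\ref{cor_mod}}\label{sec_expl}

We need Bernstein's inequality (see \cite[Sections 2.7 and 2.8]{bouc}).

\begin{thm}[Bernstein]\label{thm_bern}
Let $X$ be a~sum of independent centered random variables, each at most $c$ in absolute value, and let $\mathrm{Var}\,X\le V$. Then for $0\le\theta<3/c$ and $s>0$,
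$$
\E\,e^{\theta X}\le\exp\Big(\frac{\theta^2V}{2(1-c\theta/3)}\Big)\quad\text{and}\quad
\Pr(X\ge s)\le\exp\Big(-\frac{s^2}{2(V+cs/3)}\Big)\,.
$$
\end{thm}

\noindent
{\bf Proof of Theorem~\ref{thm_expl}. }Let $t=a/m\in(0,1]$ and $x=1\pm t$, and let $\mathcal E$ be the corresponding tail event. It suffices to show, for both signs, that
$$
\Pr(\mathcal E)\le\exp\Big(-\frac{m\,pq\,t^2}{2(\bar p\bar q+4t)}\Big)\,.
$$
Condition on the set of errors found by the first proofreader and let $\al=A/m$. On $\mathcal E$ we have $\pm S\ge0$, where $S=\al B-xC$. The variable $S$ is a~weighted sum of $m$ independent indicators with mean $q$. Of the weights, $\al m$ equal $\al-x$ and the rest equal $\al$, so all lie in $[-2,2]$. The conditional mean of $S$ is $\mp mq\al t$, and its conditional variance is
$$
mq\bar q\big(\al(x-\al)^2+\bar\al\al^2\big)=mq\bar q\al\big((1\pm2t)\bar\al+t^2\big)\le mq\al(\bar q\bar\al+3t)\,.
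$$
Theorem~\ref{thm_bern} gives
\begin{equation}\label{eq_cond}
\Pr(\mathcal E\mid A)\le e^{-mJ_0(\al)},\quad\text{where }\ J_0(\al)=\frac{qt^2\al}{2(\bar q\bar\al+bt)}\ \text{ and }\ b=\frac{11}{3}\,.
\end{equation}
For $\al=0$ this is trivial. The function $J_0$ has a~nondecreasing derivative on $[0,1]$. With $\Delta=\bar p\bar q+bt$ we therefore have $J_0(\al)\ge J_0(p)+\kappa(\al-p)$, where
$$
J_0(p)=\frac{pqt^2}{2\Delta}\quad\text{and}\quad\kappa=J_0'(p)=\frac{qt^2(\bar q+bt)}{2\Delta^2}\,.
$$
From $q(\bar q+bt)\le b$ and $bt\le\Delta$ we get $\kappa\le\frac{t}{2\Delta}\le\frac3{22}$. From $\bar p(\bar q+bt)\le\Delta$ we get $p\bar p\kappa\le J_0(p)$. By Theorem~\ref{thm_bern} with $c=1$,
$$
\frac1m\log\E\,e^{-\kappa(A-mp)}\le\frac{11}{21}\,p\bar p\kappa^2\le\frac{11t}{42\Delta}\,J_0(p)\le\frac{t}{3\Delta+t}\,J_0(p)\,,
$$
where the last step uses $3\Delta+t\le\frac{36}{11}\Delta$. Averaging (\ref{eq_cond}) over $A$, we conclude that
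$$
\Pr(\mathcal E)\le\exp\Big(-mJ_0(p)\frac{\Delta}{\Delta+t/3}\Big)=\exp\Big(-\frac{m\,pq\,t^2}{2(\bar p\bar q+4t)}\Big)\,.
$$
\eproof

\noindent
{\bf Proof of Corollary~\ref{cor_mod}. }The upper bound is Theorem~\ref{thm_expl} with $a=h\sqrt m$. For the lower bound we use the standard change of measure. Fix $\eta>0$ and let $\ep=(1+\eta)pqh/\sqrt m$, which tends to $0$. Obtain $\nu$ from $\mu$ by adding $\ep$ at $(0,0)$ and $(1,1)$ and subtracting $\ep$ at the other two patterns. The marginals stay $p$ and $q$, so
$$
m\rho(\nu)=\frac{mpq}{pq+\ep}=m-(1+\eta+o(1))h\sqrt m\,.
$$
Taylor's formula gives
$$
mD(\nu\|\mu)\sim\frac{m\ep^2}{2}\sum_\om\frac1{\mu(\om)}=(1+\eta)^2\frac{pqh^2}{2\bar p\bar q}\,.
$$
Let the patterns have distribution $\nu$. Then the entries of $\hat\nu$ have variance $O(1/m)$, and $\rho$ is smooth near $\mu$. Also, $\Lambda=\sum_\om N_\om\log\frac{\nu(\om)}{\mu(\om)}$ has mean $mD(\nu\|\mu)$ and variance $O(m\ep^2)=O(h^2)$. By Chebyshev's inequality, with probability tending to $1$ we have both $|R-m|>h\sqrt m$ and $\Lambda\le mD(\nu\|\mu)+h^{3/2}$. Returning to $\mu$, for large $m$ we get
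$$
\Pr\big(|R-m|>h\sqrt m\,\big)\ge\tfrac12\exp\big(-mD(\nu\|\mu)-h^{3/2}\big)\,.
$$
As $\eta$ is arbitrary, the asymptotic formula follows. A~smaller coefficient of $m$ in Theorem~\ref{thm_expl} would contradict it.
\eproof

\section{Concluding remarks}\label{sec_concl}

The exponent in Theorem~\ref{thm_main} is optimal, but we do not claim this for the factors in front of it. We do not know whether $3$ in item~1 can be replaced by $1$ for all $r$, or whether $1+L$ in item~2 can be replaced by a~constant. The proof of convexity in Proposition~\ref{prop_J} does not carry over to $x<1$, because $|s-\log(1+s)|\le|s|$ fails for $s$ near $-1$.

The bound (\ref{eq_cond}) assumes nothing about how the first proofreader chooses the $A$ errors. It remains true if that proofreader finds only the easy ones, provided that the second one detects each error independently with the same probability.

Klazar distinguishes realistic models, which have rational efficiencies and finitely many equally likely runs, from probabilistic ones. Our upper bounds hold in both. So does the optimality statement: in the proof of item~3 the point $y$ can be taken rational, so $T$ needs to be consistent only for rational efficiencies.

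\end{document}
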